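# Minimax Rates for Regression Derivatives under Smoothness on the Original and the Quantile Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

In random design, the derivatives of a regression function $m$ can be estimated by transforming the covariate with its distribution function $F$, smoothing the function $r$ in $m=r\circ F$, and transforming back. We determine how accurate any estimator can be in this setting. Let $r$, $m$ and the unknown $F$ be Hölder of orders $\beta>1$, $s>q$ and $a\le s$, where $a=0$ asks only that $F$ be continuous. For Gaussian errors we find the minimax rate for the $q$-th derivative of $m$ at a point, $q\ge1$. It has four regimes. One estimator, which uses $s$ and $\beta$ but no information on $F$, attains the rate for every $a$. For $\beta=s$ the classical rate holds over all continuous designs. For $\beta>s$ it can be improved by a power of $n$, but not by any estimator that commutes with the addition of a linear trend.

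**Keywords:** derivative estimation, minimax lower bound, probability integral transform, random design

## 1. Introduction

We first review the transformation approach to derivative estimation. We then fix the model and describe the rate that the rest of the paper establishes.

### 1.1. Previous work and open questions

Weighted difference quotients were developed for equispaced designs (Charnigo et al., 2011; De Brabanter et al., 2013). Liu and De Brabanter (2020) carried them over to random design through the probability integral transform. They write $m=r\circ F$ and place their smoothness conditions on $r$. With $F$ known, they obtain mean squared errors of order $n^{-2/5}$ for $r'$ and $n^{-2/7}$ for $r''$. They return to the original scale by the chain rule, which for $f=F'$ reads

$$m'=f\,r'(F),\qquad m''=f'\,r'(F)+f^2\,r''(F).$$

(Their equation (22) has $f$ in place of $f^2$.) The functions $f$ and $F$ are replaced by kernel estimates, whose effect on the rate is not derived.

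They leave two questions about this step. Their Remark 2 asks what can be done when $f$ is not bounded away from zero. Their Section 5 asks whether the transformation, and with it the estimation of $f$ and $F$, can be avoided.

The usual benchmark is the squared error rate $n^{-2(s-q)/(2s+1)}$ of Stone (1980). It applies when $m$ has smoothness $s$ and $f$ is bounded away from zero and infinity. Recent derivative estimators also rely on smoothness of $m$ (Liu and Li, 2023; Chang and Braun, 2026). When the design density degenerates, the rates depend on the degeneracy (Gaïffas, 2005).

Smoothing against ranks goes back to Yang (1981) and Stute (1984). Smoothness of $r$ is the standard assumption for warped estimators of $m$ itself (Kerkyacharian and Picard, 2004; Chagny, 2013; Chagny et al., 2019). Jacobsen and Neumeyer (2026) use local polynomials in the ranks to estimate derivatives of a quantile function.

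For known $F$ our class of regression functions is convex, so in the white noise analogue its risk is described by a modulus of continuity (Donoho, 1994). For unknown $F$ the covariates carry information about $m$, and that theory does not apply. We know of no earlier minimax rates for derivatives of $m$ that account for the smoothness of $r$.

Section 2 constructs the estimator. Section 3 proves matching lower bounds and answers the two questions above. Section 4 gives examples and Section 5 concludes. All proofs are in the appendices.

### 1.2. Original scale vs. quantile scale

We observe an i.i.d. sample from the model

$$Y_i=m(X_i)+e_i,\qquad m=r\circ F,\qquad i=1,\dots,n. \tag{1}$$

Here $F$ is the continuous distribution function of $X_i$. The errors are independent of the covariates, with mean zero and variance at most $\sigma^2$. The identity $m=r\circ F$ holds on all of $\mathbb R$. The target is $\theta=m^{(q)}(0)$ for an integer $q\ge1$.

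For $t>0$, $\ell=\lceil t\rceil-1$ and an interval $J$, put

$$[g]_{t,J}=\sup_{x\ne y\in J}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{t-\ell}},\qquad \|g\|_{t,J}=\sup_J|g|+[g]_{t,J}.$$

We omit $J$ when $J=\mathbb R$. Throughout, $I=[-1,1]$, $\beta>1$, $s>q$, $0\le a\le s$, $B>0$ and $L\ge2$. The class $\mathcal P_a$ consists of the pairs $(F,r)$ that satisfy:

- **Assumption 1.** $\|r\|_{\beta,[0,1]}\le B$.
- **Assumption 2.** $\|m\|_{s,I}\le B$.
- **Assumption 3.** $[F]_{a,I}\le L$. For $a=0$ this assumption is void.

Assumption 1 is the type of condition used by Liu and De Brabanter, and Assumption 2 is the classical one. Together they force $r'$ to be small where $F$ is steep or rough. The case $a=1$ means a bounded density on $I$, and $a>1$ means a density of smoothness $a-1$. No lower bound on the density is imposed.

If $a=s\le\beta$, Assumption 2 follows from the other two with a larger constant. The model in which only $r$ and $f$ are assumed smooth is therefore included.

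The constants $c,C>0$ depend only on the fixed parameters and kernels, and $n$ is assumed large. If $J$ has length $w$ and $1\le j<t$, Taylor's formula and the equivalence of norms on polynomials give

$$\sup_J|g^{(j)}|\le Cw^{-j}\big(\operatorname{osc}_J g+w^t[g]_{t,J}\big). \tag{2}$$

In particular, the derivatives of $r$, $m$ and $F$ of orders below $\beta$, $s$ and $a$ are bounded on $[0,1]$, $I$ and $I$ respectively.

### 1.3. The minimax exponent

Define

$$\gamma_0=\frac{2\beta}{2\beta+1}\cdot\frac{s-q}{s},\qquad \gamma_1=\frac{2(\beta-q)}{2\beta+1},\qquad \gamma_2=\frac{2(s-q)}{2s-1},\qquad \gamma_3=\frac{2(\beta-1)}{2\beta+1}\cdot\frac{s-q}{s-a},$$

with $\gamma_3=\infty$ if $a=s$. We show that the minimax mean squared error is of order $n^{-\gamma}$, where

$$\gamma=\begin{cases}\gamma_0, & \text{if } s\ge\beta \text{ or } a\le s/\beta\quad\text{(Case I)},\\ \min\{\gamma_1,\gamma_2,\gamma_3\}, & \text{if } s<\beta \text{ and } a>s/\beta\quad\text{(Case II)}.\end{cases} \tag{3}$$

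Each exponent has its own source.

- For $\gamma_1$, a bump in $r$ is too small to be detected.
- For $\gamma_0$, the design stretches or compresses that bump to the smallest width allowed by Assumption 2.
- For $\gamma_2$, a bump in the design density is too small to be detected.
- For $\gamma_3$, an undetectable slope of $r$ is amplified by a narrow feature of the design.

## 2. Derivative estimation on two scales

### 2.1. Approach based on ranks

Let $F_n$ be the empirical distribution function, and let $Y_{[i]}$ be the response paired with the order statistic $X_{(i)}$. Put

$$k=\lceil n^{2\beta/(2\beta+1)}\rceil,\qquad H=k/n,\qquad p=\lceil\beta\rceil-1.$$

For $l=0,\dots,n$, let $P_l(v)=\sum_{j=0}^p\hat r_{l,j}v^j/j!$ be the least squares fit to the points $((i-l)/n,Y_{[i]})$ with $1\le i\le n$ and $|i-l|\le k$. Write $N=nF_n(0)$ and $V_n(x)=F_n(x)-F_n(0)$, and define

$$\tilde m(x)=\begin{cases}P_N(V_n(x)),&|V_n(x)|\le H,\\ P_{nF_n(x)}(0),&|V_n(x)|>H.\end{cases}$$

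Let $\mathbb X=(X_1,\dots,X_n)$ and $\|Z\|_{\mathbb X}=(\mathbf E[Z^2\mid\mathbb X])^{1/2}$. The variable $\zeta=1+\sqrt n\sup|F_n-F|$ has bounded moments of every order, by the inequality $\mathbf P(\sqrt n\sup|F_n-F|>z)\le2e^{-2z^2}$ (Massart, 1990).

**Lemma 1** *Under model (1) and Assumption 1, for all $x\in\mathbb R$ and $0\le j\le p$,*

$$\|\hat r_{nF_n(x),j}-r^{(j)}(F(x))\|_{\mathbb X}\le C\zeta H^{\beta-j},\qquad \|\tilde m(x)-m(x)\|_{\mathbb X}\le C\zeta H^\beta .$$

Proof: see Appendix A. ■

We next differentiate $\tilde m$ on the original scale with a kernel, as in Gasser and Müller (1984). Let $K$ be bounded and supported on $I$, with $\int K(z)z^j\,dz=q!\,\mathbf 1\{j=q\}$ for all integers $0\le j<s$. For $0<b\le1/2$ put

$$A_b[g]=b^{-q}\int K(z)g(bz)\,dz,\qquad \hat\theta_b=A_b[\tilde m]. \tag{4}$$

For $q=1$, summation by parts turns $\hat\theta_b$ into a kernel density estimator in which each observation is weighted by a difference quotient of $\tilde m$ on the rank scale. The product $f\,r'(F)$ is thus smoothed as a whole, and $f$ need not exist.

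### 2.2. Tuning parameter selection

Let $b_0=n^{-1/(2s-1)}$ and $\mathcal G=\{2^lb_0:l=0,1,\dots\}\cap(0,1/2]$. With $\hat\mu_b=\max\{b,F_n(b)-F_n(-b)\}$, define

$$\Gamma(b)=\min\Big\{b^{-q}H^\beta,\ \sum_{j=1}^pH^{\beta-j}\big|A_b[V_n^j]\big|+b^{-q}\hat\mu_b^\beta\Big\},\qquad S(b)=b^{s-q}+\Gamma(b). \tag{5}$$

Let $\hat b$ be the smallest minimizer of $S$ on $\mathcal G$. Our estimator is $\hat\theta=\hat\theta_{\hat b}$. It does not depend on $a$, $B$, $L$ or $\sigma$.

Choosing a bandwidth from an error bound computed on the covariates is a known device (Guerre, 2000; Gaïffas, 2005). The next result shows that (5) is such a bound, whatever the design.

**Proposition 1** *Under model (1) and Assumptions 1 and 2, there are an event $E$ and a variable $\Lambda$, both determined by $\mathbb X$, with $\mathbf P(E^c)\le Cne^{-nb_0/10}$ and $\mathbf E\Lambda^4\le C$, such that on $E$*

$$\|\hat\theta_b-\theta\|_{\mathbb X}\le C\Lambda S(b)\qquad\text{for all } b\in\mathcal G .$$

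Proof: see Appendix B. ■

### 2.3. Asymptotic properties

**Theorem 1** *Under model (1), for every $a\in[0,s]$ and with $\gamma$ as in (3),*

$$\sup_{\mathcal P_a}\mathbf E(\hat\theta-\theta)^2\le Cn^{-\gamma}.$$

Proof: see Appendix C. ■

There is no logarithmic loss for not knowing $a$. In Case I the bound combines the usual rate for rank smoothing with interpolation between derivatives, an idea used by Yatracos (1989). In Case II it requires the finer second entry of (5).

## 3. Lower bounds

In this section the errors are $N(0,\sigma^2)$ with $\sigma>0$, and infima are over all estimators.

### 3.1. Arbitrary estimators

**Theorem 2** *Under model (1), for every $a\in[0,s]$ and with $\gamma$ as in (3),*

$$\inf_{\tilde\theta}\sup_{\mathcal P_a}\mathbf E(\tilde\theta-\theta)^2\ge cn^{-\gamma}.$$

*If $s\le\beta$, the bound still holds when $F$ is required to have a density of at least $1/4$ on $I$.*

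Proof: see Appendix D. ■

Theorems 1 and 2 identify $n^{-\gamma}$ as the minimax rate. They also settle the question of vanishing densities in this model.

- If $s\le\beta$, vanishing densities cost nothing.
- If $s=\beta$, then $\gamma=2(s-q)/(2s+1)$ even for $a=0$. The rates $n^{-2/5}$ and $n^{-2/7}$ therefore hold for $m'$ and $m''$ over all continuous designs, provided $m$ and $r$ both have smoothness 2, respectively 3. No ridge parameter is needed.
- If $s>\beta$, then $\gamma_0<2(s-q)/(2s+1)$. The difference is the exact price of allowing small densities.

The exponent $\gamma_2$ is the only one caused by ignorance of $F$.

**Corollary 1** *If the estimator may depend on $F$, the minimax rate over $\mathcal P_a$ is $n^{-\gamma_0}$ in Case I and $n^{-\min\{\gamma_1,\gamma_3\}}$ in Case II.*

Proof: see Appendix E. ■

**Remark 1** *After their Theorem 2, Liu and De Brabanter also state the rate $n^{-(4p+4)/(5p+6)}$ for a smoother of degree $p$, whose bias involves $r^{(p+2)}$. For $p=1,3$ this is faster than $n^{-\gamma_1}$ with $q=1$ and $\beta=p+2$. By Stone's lower bound it cannot hold uniformly over a Hölder ball. We do not use that theorem.*

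### 3.2. Estimators that avoid the transformation

Call an estimator *trend equivariant* if replacing every $Y_i$ by $Y_i+c_0+c_1X_i$ adds $c_1$ to it when $q=1$, and leaves it unchanged when $q\ge2$.

Local polynomial estimators of degree at least $q$ and cubic smoothing splines have this property. So do the estimators of Liu and De Brabanter when they are applied directly to the $X_{(i)}$. In each case we assume that the tuning parameters are unaffected by a linear trend.

**Theorem 3** *For every $\beta>1$ and $a\in[0,s]$, every trend equivariant estimator satisfies*

$$\sup_{\mathcal P_a}\mathbf E(\tilde\theta-\theta)^2\ge cn^{-2(s-q)/(2s+1)},$$

*even if it may depend on $F$.*

Proof: see Appendix F. ■

If $\beta>s$, then $\gamma\ge\gamma_0>2(s-q)/(2s+1)$, so all these estimators lose a power of $n$. This answers the second question in Section 1.1. A separate estimate of the density can be dispensed with, but applying the difference quotients without the transformation forfeits the gain from the smoothness of $r$.

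### 3.3. Integrated risk

**Theorem 4** *If $a\ge1$ or $s\ge\beta$, then*

$$\inf_{\tilde g}\sup_{\mathcal P_a}\mathbf E\int_{-1/2}^{1/2}\big(\tilde g(x)-m^{(q)}(x)\big)^2dx\asymp n^{-\gamma}.$$

Proof: see Appendix G. ■

## 4. Examples

Table 1 evaluates (3) for several choices of the parameters.

| $(q,s,\beta)$ | any design, $a=0$ | bounded density, $a=1$ | $a=s$ | $\frac{2(s-q)}{2s+1}$ |
|---|---|---|---|---|
| $(1,2,2)$ | 2/5 | 2/5 | 2/5 | 2/5 |
| $(1,4/3,2)$ | 1/5 | 2/5 | 2/5 | 2/11 |
| $(1,2,5)$ | 5/11 | 2/3 | 2/3 | 2/5 |
| $(2,3,4)$ | 8/27 | 1/3 | 2/5 | 2/7 |
| $(1,3,2)$ | 8/15 | 8/15 | 8/15 | 4/7 |

Table 1: The minimax exponent $\gamma$, with Stone's exponent in the last column.

In the second row, $r$ has the smoothness used by Liu and De Brabanter for the first derivative. With a bounded density, their rate $n^{-2/5}$ is attainable for $m'$ as soon as $s\ge4/3$, and for no smaller $s$. At $s=4/3$, no trend equivariant estimator improves on $n^{-2/11}$.

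In the fourth row, the entry $1/3$ is $\gamma_3$, which is strictly smaller than both $\gamma_1=4/9$ and $\gamma_2=2/5$.

## 5. Conclusions

We found the minimax rate for regression derivatives when the regression function is Hölder on both the original and the quantile scale. The rate is attained without any information on the design. It is faster than the classical rate exactly when $r$ is smoother than $m$, and this gain is unavailable to trend equivariant estimators.

Our estimator requires $s$ and $\beta$ to be known, and we have not studied adaptation to them. We have also not determined the integrated risk when $a<1$ and $s<\beta$, where we have only the upper bound $n^{-\gamma}$.

## Appendix A. Proof of Lemma 1

Let $\epsilon=\sup|F_n-F|$, $l=nF_n(x)$ and $v_i=(i-l)/n$. Let $T(v)$ be the Taylor polynomial of degree $p$ of $v\mapsto r(F(x)+v)$ at zero. Its coefficients are bounded, so it is Lipschitz on $I$.

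Almost surely there are no ties, so $|F(X_{(i)})-F(x)-v_i|\le2\epsilon$. Since $\beta>1$ and $n^{-1/2}\le H^\beta$, for $|i-l|\le k$ we have

$$|m(X_{(i)})-T(v_i)|\le C\{(H+2\epsilon)^\beta+\epsilon\}\le C\zeta H^\beta. \tag{6}$$

The fit uses at most $2k+1$ indices, including $k$ consecutive ones on one side of $l$. Hence the matrix with entries $k^{-1}\sum_i(v_i/H)^{j+j'}$ dominates a Riemann sum for the Gram matrix of the monomials on $[0,1]$ or on $[-1,0]$. Its eigenvalues are therefore bounded below.

It follows that $H^j\hat r_{l,j}=\sum_iw_iY_{[i]}$, where $|w_i|\le C/k$ and the weights are exact for polynomials of degree $p$. By (6), the conditional bias of this sum is at most $C\zeta H^\beta$. Its conditional variance is at most $C/k\le CH^{2\beta}$. This proves the first bound, and also the second when $|V_n(x)|>H$.

Now let $|V_n(x)|\le H$, and let $T$ be the Taylor polynomial at $F(0)$. The first bound gives $\|P_N(V_n(x))-T(V_n(x))\|_{\mathbb X}\le C\zeta H^\beta$. The argument for (6) gives $|T(V_n(x))-m(x)|\le C\zeta H^\beta$. Adding the two completes the proof.

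## Appendix B. Proof of Proposition 1

Put $V=F-F(0)$ and $\mu_b=\max\{b,F(b)-F(-b)\}$. On $[-b,b]$ we have $|V|\le\mu_b$ and $|V_n|\le\hat\mu_b$.

**Part I (the design).** Let $E$ be the event that $\mu_b/2\le\hat\mu_b\le2\mu_b$ for all $b\in\mathcal G$. Bernstein's inequality gives $\mathbf P(|\hat\mu_b-\mu_b|>\mu_b/2)\le2e^{-n\mu_b/10}$. Since $\mu_b\ge b_0$, a union bound gives the claim on $\mathbf P(E^c)$.

Define

$$\xi_b=\Big(\frac n{\mu_b}\Big)^{1/2}\int_{-1}^1|V_n(bz)-V(bz)|\,dz,\qquad \Lambda=\zeta+\sum_{b\in\mathcal G}\xi_b\Big(\frac{b_0}{b}\Big)^{s-1/2}.$$

For $|x|\le b$, the variable $n|V_n(x)|$ is binomial with mean at most $n\mu_b$, and $n\mu_b\ge1$. Its fourth central moment is thus at most $4(n\mu_b)^2$. Minkowski's inequality gives $\mathbf E\xi_b^4\le C$ and, after summing a geometric series, $\mathbf E\Lambda^4\le C$. Note also that

$$\sqrt{b/n}=b^s(b_0/b)^{s-1/2}. \tag{7}$$

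**Part II (the conditional error).** Taylor's formula gives $|A_b[m]-\theta|\le Cb^{s-q}$. By Lemma 1, for every realization of the design,

$$\|\hat\theta_b-\theta\|_{\mathbb X}\le C\big(b^{s-q}+\zeta b^{-q}H^\beta\big). \tag{8}$$

This proves the claim when $\Gamma(b)=b^{-q}H^\beta$.

Otherwise (5) implies $\hat\mu_b<H$, so that $\tilde m=P_N(V_n)$ on $[-b,b]$. Let $T$ be the Taylor polynomial of $r$ at $F(0)$, and let $\Delta_j=\hat r_{N,j}-r^{(j)}(F(0))$. On $[-b,b]$,

$$\tilde m-m=\sum_{j=0}^p\frac{\Delta_j}{j!}V_n^j+\{T(V_n)-T(V)\}+\{T(V)-m\}. \tag{9}$$

The operator $A_b$ annihilates constants. By Lemma 1, the first term therefore contributes at most $C\zeta\sum_{j=1}^pH^{\beta-j}|A_b[V_n^j]|$. The third term contributes at most $Cb^{-q}\mu_b^\beta$.

For the second term we claim that

$$|r^{(j)}(F(0))|\le C\mu_b^{-j}\big(b+\mu_b^\beta\big),\qquad 1\le j\le p. \tag{10}$$

If $\mu_b=b$, this holds because the derivatives of $r$ are bounded. Otherwise $J=[F(-b),F(b)]$ has length $\mu_b$. By continuity of $F$ and Assumption 2,

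$$\operatorname{osc}_Jr=\operatorname{osc}_{[-b,b]}m\le Cb,$$

and (10) follows from (2).

By (10), $|T'|\le C(b+\mu_b^\beta)/\mu_b$ on $[-2\mu_b,2\mu_b]$. On $E$ this interval contains $V$ and $V_n$, so

$$|T(V_n)-T(V)|\le C\frac b{\mu_b}|V_n-V|+C\mu_b^\beta .$$

Since $\mu_b\ge b$, the second term of (9) contributes at most $Cb^{-q}\big(\xi_b\sqrt{b/n}+\mu_b^\beta\big)$. By (7), $b^{-q}\xi_b\sqrt{b/n}\le\Lambda b^{s-q}$. Finally $\mu_b\le2\hat\mu_b$ on $E$, so the contributions add up to at most $C\Lambda S(b)$.

## Appendix C. Proof of Theorem 1

The bandwidth $\hat b$ is determined by $\mathbb X$. Hence on $E$ we have $\|\hat\theta-\theta\|_{\mathbb X}\le C\Lambda S(b)$ for every $b\in\mathcal G$.

On $E^c$, (8) bounds the same quantity by $C\zeta b_0^{-q}$. Since $nb_0$ is a positive power of $n$, the contribution of $E^c$ is smaller than any power of $n$.

By the Cauchy–Schwarz inequality, it suffices to find a nonrandom $b\in\mathcal G$ such that

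$$S(b)\le C(1+\xi_b)n^{-\gamma/2}\quad\text{on } E.$$

**Case I.** We have $b_0\le H^{\beta/s}\to0$. Choose $b\in\mathcal G$ between $H^{\beta/s}$ and $2H^{\beta/s}$. The first entry of (5) gives $S(b)\le CH^{\beta(s-q)/s}\le Cn^{-\gamma_0/2}$.

**Case II.** Let $b_*=\max\{b_0,H^{(\beta-1)/(s-a)}\}$, where the second entry is read as zero if $a=s$. Choose $b\in\mathcal G\cap[b_*,2b_*]$. Then

$$H^{\beta-1}b^a\le b^s,\qquad b^{s-q}\le C\big(n^{-\gamma_2/2}+n^{-\gamma_3/2}\big). \tag{11}$$

*Suppose $a\le1$.* We always have $\Gamma(b)\le Cb^{-q}H^{\beta-1}\hat\mu_b$. This follows from the first entry of (5) if $\hat\mu_b>H$, and from the second entry otherwise. On $E$, Assumption 3 gives $\hat\mu_b\le Cb^a$. By (11), $S(b)\le Cb^{s-q}$.

*Suppose $a>1$.* Then $\mu_b\le Cb$. Also $b\le2H$, because $\beta>s$.

Let $Q$ be the Taylor polynomial of $V$ at zero, of degree $\lceil a\rceil-1$. Its coefficients are bounded and $Q(0)=0$. On $[-b,b]$ we have $|V-Q|\le Cb^a$, and therefore $|V^j-Q^j|\le Cb^{j-1+a}$.

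The polynomial $Q^j$ contains only powers $x^l$ with $l\ge j$. Moreover $A_b[x^l]=q!\,\mathbf 1\{l=q\}$ for $l<s$, and $|A_b[x^l]|\le Cb^{s-q}$ for $l\ge s$. Hence

$$|A_b[V^j]|\le C\big(\mathbf 1\{j\le q\}+b^{s-q}+b^{j-1+a-q}\big).$$

Multiply by $H^{\beta-j}\le1$, and use $b\le2H$ together with the first inequality of (11). This gives

$$\sum_{j=1}^pH^{\beta-j}|A_b[V^j]|+b^{-q}\mu_b^\beta\le C\big(H^{\beta-q}+b^{s-q}\big). \tag{12}$$

Finally, $|V_n^j-V^j|\le j|V_n-V|$. By (7) and $\mu_b\le Cb$, it follows that $|A_b[V_n^j]-A_b[V^j]|\le C\xi_bb^{s-q}$. On $E$ we conclude that

$$S(b)\le C(1+\xi_b)\big(H^{\beta-q}+b^{s-q}\big).$$

Since $H^{\beta-q}\le Cn^{-\gamma_1/2}$, the proof is complete.

## Appendix D. Proof of Theorem 2

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws of the sample have Kullback–Leibler divergence at most $D$, and their targets differ by $\Delta$, then every estimator has mean squared error at least $e^{-D}\Delta^2/16$ under one of them.

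Let $F_0$ be the uniform distribution function on $I$, so that $[F_0]_{a,I}\le1$ for $a>0$. Let $\phi$ and $\psi$ be $C^\infty$ functions supported in $[-1/2,1/2]$, with $\phi^{(q)}(0)=1$ and $\psi(v)=v$ for $|v|\le1/4$. Let $\eta>0$ be a sufficiently small constant and put $h=n^{-1/(2\beta+1)}$.

Constructions 1–3 compare $(F,0)$ with $(F,r_\varphi)$, where

$$r_\varphi(u)=\eta h^\beta\varphi\Big(\frac{u-1/2}{h}\Big),\qquad\varphi\in\{\phi,\psi\}.$$

Assumption 1 holds for small $\eta$. Since $F(X)$ is uniform, the divergence equals $n\int r_\varphi^2/(2\sigma^2)\le C$, whatever $F$ is. It remains to choose $F$, check Assumptions 2 and 3, and compute the $q$-th derivative of $m_1=r_\varphi\circ F$ at zero.

**Construction 1 ($\gamma_0$, Case I).** Take $\varphi=\phi$ and $t=h^{\beta/s}$.

If $s\ge\beta$, then $t\ge h$. Let $F$ be uniform on $[-t/h,t/h]$. It is affine on $I$ with slope at most $1/2$, so Assumption 3 holds. Put $\kappa=1/2$.

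If $s<\beta$ and $a\le s/\beta$, then $t<h\le t^a$. Let $F=(1-h)F_0+hU_t$, where $U_t$ is the uniform distribution function on $[-t,t]$. For $a>0$ we have $[F]_{a,I}\le1+ht^{-a}\le2$. On $[-t,t]$,

$$\frac{F(x)-1/2}{h}=\frac{\kappa x}{t},\qquad \kappa=\frac12+\frac{(1-h)t}{2h}\in[1/2,1].$$

Outside $[-t,t]$ we have $|F-1/2|\ge h/2$, so $m_1$ vanishes there.

In both situations $m_1(x)=\eta t^s\phi(\kappa x/t)$ on $I$. Assumption 2 holds, and $m_1^{(q)}(0)\ge ct^{s-q}=cn^{-\gamma_0/2}$.

**Construction 2 ($\gamma_1$, Case II).** This is Stone's construction. Take $\varphi=\phi$ and $F=F_0$, so that $m_1(x)=\eta h^\beta\phi(x/(2h))$. Assumption 2 holds because $s<\beta$, and $m_1^{(q)}(0)\ge ch^{\beta-q}=cn^{-\gamma_1/2}$.

**Construction 3 ($\gamma_3$, Case II with $a<s$).** Let $\Phi$ be a $C^\infty$ distribution function with $\Phi(-1)=0$, $\Phi(0)=1/2$, $\Phi(1)=1$ and $\Phi^{(q)}(0)>0$. Take $\varphi=\psi$ and

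$$t=h^{(\beta-1)/(s-a)},\qquad w=\eta t^a,\qquad F(x)=(1-w)F_0(x)+w\,\Phi(x/t).$$

Then $[F]_{a,I}\le1+\eta[\Phi]_a\le2$.

We have $t+t^a=o(h)$. For $a\le1$ this follows from $a\beta>s$, and for $a>1$ it follows from $\beta>s$. Thus $|F-1/2|\le h/4$ on $[-t,t]$, and on this interval

$$m_1=\eta h^{\beta-1}(F-1/2).$$

Since $h^{\beta-1}t^a=t^s$ and $s>1$, it follows that

$$[m_1]_{s,[-t,t]}\le\eta^2[\Phi]_s,\qquad m_1^{(q)}(0)\ge\eta^2\Phi^{(q)}(0)\,t^{s-q}=cn^{-\gamma_3/2}.$$

On each of $[-1,-t]$ and $[t,1]$, the function $F$ is affine with slope at most $1/2$. There the seminorm of $m_1$ is at most $\eta h^{\beta-s}[\psi]_s$. As $m_1$ is $C^\infty$ on $I$, its seminorm on $I$ is at most the sum of the three. Hence Assumption 2 holds.

**Construction 4 ($\gamma_2$, Case II).** For $0<t\le1$ put

$$G_t(x)=F_0(x)+\eta t^s\phi(x/t),\qquad r_*(u)=\eta u. \tag{13}$$

For small $\eta$, $G_t$ is a distribution function supported on $I$, with density between $1/4$ and $3/4$. Both $(F_0,r_*)$ and $(G_t,r_*)$ belong to $\mathcal P_a$ for every $a\le s$.

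For one observation, the divergence between the two designs is at most their chi-square divergence, which is at most $Ct^{2s-1}$. The responses add at most $Ct^{2s+1}$. For $t=b_0$ the divergence of the samples is therefore bounded, and the targets differ by $\eta^2b_0^{s-q}=cn^{-\gamma_2/2}$.

When $s\le\beta$, every design used above has density at least $1/4$ on $I$. This proves the last assertion of the theorem.

## Appendix E. Proof of Corollary 1

Constructions 1–3 compare two models with the same design, so they give the lower bounds. In Case I the upper bound is Theorem 1.

In Case II use the estimator $A_b[P_N(V)]$ with

$$b=\max\big\{H^{(\beta-q)/(s-q)},\,H^{(\beta-1)/(s-a)}\big\}\le H,$$

where the second entry is again zero if $a=s$. In the decomposition (9), $V$ replaces $V_n$ and the middle term vanishes. The root mean squared error is therefore at most

$$C\Big(b^{s-q}+\sum_{j=1}^pH^{\beta-j}|A_b[V^j]|+b^{-q}\mu_b^\beta\Big).$$

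If $a>1$, the proof of (12) applies to this $b$ and gives the bound $C(b^{s-q}+H^{\beta-q})$.

If $a\le1$, then $b=H^{(\beta-1)/(s-a)}$, and $a\beta>s$ gives $\mu_b\le Cb^a\le CH$. Each term is then at most $Cb^{-q}H^{\beta-1}b^a=Cb^{s-q}$.

In both situations the square of the bound is at most $Cn^{-\min\{\gamma_1,\gamma_3\}}$.

## Appendix F. Proof of Theorem 3

Use the design $G_t$ of (13) with $t=n^{-1/(2s+1)}$. Both $(G_t,r_*)$ and $(G_t,0)$ belong to $\mathcal P_a$.

On the support of the design, $r_*\circ G_t$ is the sum of an affine function and $g(x)=\eta^2t^s\phi(x/t)$. By equivariance, the risk at the regression function $r_*\circ G_t$ equals the risk at the regression function $g$ under the same design.

The samples with regression functions $g$ and $0$ have divergence at most $Cnt^{2s+1}=C$. Their targets differ by $\eta^2t^{s-q}$. The two-point bound completes the proof.

## Appendix G. Proof of Theorem 4

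**Upper bound.** The proof of Theorem 1 applies at every point of $[-1/2,1/2]$ with the same constants. Integrating gives the result.

**Lower bound.** We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose $m_\omega=m_*+\sum_i\omega_ig_i$ for $\omega\in\{0,1\}^M$, where the $g_i$ have disjoint supports in $[-1/2,1/2]$. Suppose also that changing one coordinate of $\omega$ gives a bounded divergence between the samples. Then the maximal integrated risk is at least $c\sum_i\int(g_i^{(q)})^2$.

A sum of disjointly supported translates of a smooth bump has at most twice the Hölder seminorm of the bump. In Construction 1 with $s\ge\beta$, and in Constructions 2 and 4, we may therefore fill $[-1/2,1/2]$ with translates, each switched on or off. Their number is of order $1/t$, $1/h$ and $1/b_0$ respectively. This gives the bounds $n^{-\gamma_0}$, $n^{-\gamma_1}$ and $n^{-\gamma_2}$.

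It remains to obtain $n^{-\gamma_3}$ when $1\le a<s<\beta$. If $q=1$, then $\gamma_3\ge\gamma_1$ and there is nothing to prove. So let $q\ge2$, and take $t=o(h)$ as in Construction 3.

Choose of order $1/h$ points $x_i$ in $[-1/4,1/4]$, spaced $3h$ apart, and put $J_i=[x_i-h/2,x_i+h/2]$. Let $G$ be a sum of disjointly supported translates of $\eta t^a\phi(\cdot/t)$, with the same number, of order $h/t$, inside each $J_i$. Put

$$F=F_0+G,\qquad r_\omega(u)=\eta h^\beta\sum_i\omega_i\,\psi\Big(\frac{u-F_0(x_i)}h\Big).$$

Since $a\ge1$, for small $\eta$ the function $F$ is a distribution function satisfying Assumption 3. It agrees with $F_0$ outside the $J_i$, and it maps $J_i$ onto $F_0(J_i)$, where $r_\omega$ is affine. Hence $r_\omega\circ F=\sum_i\omega_ig_i$ with

$$g_i(x)=\eta h^\beta\psi\Big(\frac{x-x_i}{2h}\Big)+\eta h^{\beta-1}G(x)\mathbf 1\{x\in J_i\}.$$

Assumption 2 holds because $\beta>s$ and $h^{\beta-1}t^a=t^s$. The divergence between neighbours is bounded, as in Appendix D.

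On $J_i$ the first summand of $g_i$ is affine and $q\ge2$, so $\int(g_i^{(q)})^2\ge ch\,t^{2(s-q)}$. Summing over $i$ gives $ct^{2(s-q)}=cn^{-\gamma_3}$.
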